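# A Lower Bound for Axiomatizing Eigenvector Centrality by Node Modifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Wąs and Skibski characterized Eigenvector centrality, Katz centrality, Seeley index and PageRank within one axiom system. Its key axiom, Node Combination, modifies only two nodes, but it consults the measure itself and has a global premise. We ask whether it can be replaced by *k-node axioms*, which modify at most $k$ nodes and have neither feature. For Seeley index, and for Katz centrality and PageRank with a given decay factor, $k=2$ is enough. For Eigenvector centrality, normalized as by Wąs and Skibski, no $k$ is enough: determining it on all graphs with $n\ge3$ nodes requires exactly $k=n$. If the axioms relate centralities linearly, they do not even determine its ranking on strongly connected graphs. Finally, a strongly connected graph with a self-loop and non-zero node weights has its Eigenvector centrality determined exactly when its normalized spectrum lies in the $k$-th Karpelevich region, except possibly for spectra with a non-principal eigenvalue on the boundary.

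## 1 Introduction

An axiomatization explains a centrality measure through properties that can be judged one at a time. The easiest to judge are invariance axioms, which make a small, explicit change to a graph and say what happens to the centralities.

Axiomatizations are known for all the classic feedback centralities. Seeley index was studied by Palacios-Huerta and Volij [2004] and Altman and Tennenholtz [2005], Eigenvector centrality by Kitti [2016], Eigenvector and Katz centralities by Wąs and Skibski [2018], and PageRank by Wąs and Skibski [2023]. Our starting point is the system of Wąs and Skibski [2021], which covers all four measures.

That system rests on *Node Combination*, which merges two nodes. The axiom has two features that an explicit, local axiom would not have. It is *self-referential*, as the merged graph depends on the measure being axiomatized. It also has a *global premise* on the out-degrees of all successors of the two nodes, which is there only for the sake of Eigenvector centrality.

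Can better axioms avoid both features? The known negative results do not say, because they concern particular axioms. Wąs and Skibski [2021] note that the premise cannot simply be deleted, and Wąs and Skibski [2023] show that none of their PageRank axioms is redundant. We know of no earlier lower bound for these measures that covers a whole class of axioms.

In this paper, we prove such a bound. A *k-node axiom* replaces at most $k$ nodes and their incident edges, regardless of the measure and of the rest of the graph. It preserves the centralities of all other nodes and may impose any condition on the modified nodes and their neighbors. Such axioms separate Eigenvector centrality from the other three measures (see Table 1). The obstacle is that they can neither create nor remove an eigenvalue that no $k$-node graph can have.

| Centrality | Graphs | Modified nodes |
|---|---|---|
| PageRank, Katz (given decay factor) | whole domain | 2 suffice |
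| Seeley index | whole domain | 2 suffice |
| Eigenvector | all graphs with $n\ge3$ nodes | exactly $n$ |
| Eigenvector | strongly connected, with a self-loop and spectral gap at least $\delta$ | $\pi/\sqrt{2\delta}+O(1)$ |

*Table 1: The size of the modifications needed to replace Node Combination, with the normalizations of Wąs and Skibski [2021].*

Several of our tools are borrowed. Bunimovich and Webb [2016] used Schur complements (isospectral reductions) to show that certain graph operations preserve Eigenvector centrality; our Lemma 6 goes in the converse direction. Node splitting goes back to Williams [1973]. Lemma 11 and the passage to positive matrices adapt the path method of Kim and Roush [Boyle et al., 2013]. Lemma 12 implements the eigenvalue perturbation of Brauer [1952] and Rado [Perfect, 1955] by local steps.

## 2 Preliminaries

### 2.1 Graphs

A *graph* $G=(V,E,b,c)$ is directed and may have self-loops. It has node weights $b\ge0$ and edge weights $c>0$, and we put $c(u,v)=0$ for non-edges. Its adjacency matrix $A$ has entries $a_{v,u}=c(u,v)$, and we often write $G=(A,b)$. The out-degree $\deg^+_u$ is the sum of column $u$. A graph is *out-regular* if all out-degrees are equal, and *positive* if all entries of $A$ and $b$ are positive.

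The spectral radius of $A$ is denoted by $\lambda$, and the other eigenvalues are *non-principal*. The spectral projection $P_\mu$ is the residue of $(xI-A)^{-1}$ at $x=\mu$.

A graph is *strongly connected* if every ordered pair of nodes is joined by a walk of positive length. In that case $P_\lambda=rl^\top$ for positive right and left eigenvectors with $l^\top r=1$. The *spectral gap* is at least $\delta$ if every non-principal eigenvalue has modulus at most $(1-\delta)\lambda$.

### 2.2 Feedback centralities

Three of the measures solve a system
$$x_v=\eta\, b(v)+\sum_{u:(u,v)\in E} m(u,v)\,x_u. \tag{1}$$

**Katz centrality** has $m(u,v)=a\,c(u,v)$ and $\eta=1$, for a decay factor $a\ge0$. Its domain $\mathcal G^{K(a)}$ consists of the graphs with $a\lambda<1$.

**PageRank** has $m(u,v)=a\,c(u,v)/\deg^+_u$ and $\eta=1$, for $a\in[0,1)$. Its domain is the class $\mathcal G$ of all graphs.

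**Seeley index** has $m(u,v)=c(u,v)/\deg^+_u$ and $\eta=0$. Its domain $\mathcal G^{SI}$ consists of the disjoint sums of strongly connected graphs. In each component, the centralities add up to the total node weight.

**Eigenvector centrality** is defined on the class $\mathcal G^{EV}$ of those graphs in $\mathcal G^{SI}$ whose components all have the same $\lambda$. As in Wąs and Skibski [2021],
$$EV(G)=\lim_{N\to\infty}\frac1N\sum_{t<N}(A/\lambda)^tb=P_\lambda b. \tag{2}$$
On out-regular graphs it equals Seeley index.

In general, a *centrality measure* $F$ assigns a non-negative vector $F(G)\in\mathbb R^V$ to every graph in its domain.

### 2.3 Karpelevich regions

Throughout, $k\ge2$, and stochastic matrices have column sums 1. The *Karpelevich region* $\Theta_k$ is the set of eigenvalues of all $k\times k$ stochastic matrices [Karpelevich, 1951]. It is compact, star-shaped about 0, and contains the convex hull of the $k$-th roots of unity. Dmitriev and Dynkin [1946] proved that
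$$|\operatorname{Im}z|\le(1-\operatorname{Re}z)\cot(\pi/k)\quad\text{for every }z\in\Theta_k. \tag{3}$$

Let $\gamma_k(z)=\min\{\sigma\ge0: z\in\sigma\Theta_k\}$, with $\gamma_k(z)=\infty$ if there is no such $\sigma$. Then $\gamma_k(z)\ge|z|$, with equality for real $z$. An irreducible non-negative matrix is diagonally similar to a multiple of a stochastic one. Hence, for a non-negative matrix of order at most $k$ and spectral radius $\rho$,
$$\gamma_k(z)\le\rho\quad\text{for each of its eigenvalues }z. \tag{4}$$

## 3 Axioms

We first recall the axioms of Wąs and Skibski [2021]. An axiom applies only when all the graphs it mentions lie in the domain.

- **Locality (LOC):** Adding a disjoint graph changes no centrality.
- **Edge Deletion (ED):** Deleting an edge $(u,w)$ affects only successors of $u$.
- **Node Combination (NC):** Suppose $u$, $w$ and all their successors have equal out-degrees. Scale the outgoing edges of $u$ by $F_u/(F_u+F_w)$ and those of $w$ by $F_w/(F_u+F_w)$, and merge the two nodes. The merged node has centrality $F_u+F_w$, and the others are unaffected.
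- **Edge Multiplication (EM):** Scaling the outgoing edges of a node changes no centrality.
- **Edge Compensation (EC):** Multiply column $u$ of $A$ by $x>0$, and divide row $u$ and $b(u)$ by $x$. This divides $F_u$ by $x$ and affects no other node.
- **Baseline (BL):** An isolated node $v$ has centrality $b(v)$.
- **Cycle (CY):** In an out-regular directed cycle, every centrality equals the average node weight.

We now define the axioms that may replace NC. A *patch* $H$ consists of a set $T$ of *terminals*, a disjoint set $U$ of weighted *modified nodes*, and weighted edges on $T\cup U$, each with at least one end in $U$. A *context* is any graph $K$ that contains the terminals and none of the modified nodes. The union of the two is denoted by $K[H]$.

We require that either $T=\emptyset$, or every modified node is connected to a terminal within $H$, ignoring directions. This keeps a patch independent of its context: in $\mathcal G^{EV}$, a detached self-loop would reveal $\lambda$ of the whole graph.

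**Definition 1.** A *k-node rule* is a triple $(H,H',R)$. The patches $H,H'$ have the same terminals $T$, and their sets $U,U'$ of modified nodes have size at most $k$. The set $R\subseteq\mathbb R^T\times\mathbb R^U\times\mathbb R^{U'}$ is arbitrary.

A measure $F$ *satisfies* the rule if, whenever $G=K[H]$ and $G'=K[H']$ are both in its domain,
$$F_v(G)=F_v(G')\text{ for every node }v\text{ of }K,\qquad\text{and}\qquad\big(F_T(G),F_U(G),F_{U'}(G')\big)\in R.$$
A *k-node axiom* is any set of $k$-node rules. It is *linear* if every $R$ in it is an affine subspace.

Neither the number of rules nor the number of terminals is bounded. EM, EC and BL are linear 1-node axioms. Rules with $H=H'$ express local equations or inequalities. Rules with $T=\emptyset$ can prescribe the centralities in every graph with at most $k$ nodes.

Here are three linear 2-node axioms. The first is a variant of Node Redirect [Wąs and Skibski, 2023]. A *parent* of $v$ is a direct predecessor of $v$ other than $v$.

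> **Node Splitting (NS):** Replace a node $v$ by nodes $v_1,v_2$. Each receives a copy of every edge from $v$ to another node, and its own copy of the self-loop of $v$, if there is one. Divide $b(v)$ and the weights of the edges from the parents of $v$ between them, so that both have a parent. Then $F_{v_1}+F_{v_2}$ equals the old $F_v$, and the other nodes are unaffected.

> **Single Parent (SP):** Equation (1) holds at every node with at most one parent.

> **Follower Merging (FM):** Let $u$ be the only parent of $v$, let $\deg^+_u=\deg^+_v=d>c(v,v)$, and put $q=c(u,v)/(d-c(v,v))$. Scale the outgoing edges of $u$ by $1/(1+q)$ and those of $v$ by $q/(1+q)$, and merge the two nodes, adding their weights. The merged node has centrality $F_u+F_v$, and the others are unaffected.

## 4 Main results

This section states the theorems and explains the ideas behind them. The proofs are in the appendix. We begin with the three measures for which NC can be replaced.

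**Theorem 1.** *Take SP with the coefficients of the measure in question, including its decay factor. PageRank is the only measure on $\mathcal G$, and Katz centrality the only measure on $\mathcal G^{K(a)}$, that satisfies NS and SP. Seeley index is the only measure on $\mathcal G^{SI}$ that satisfies LOC, EM, CY, NS, SP and FM.*

The same proof characterizes Eigenvector centrality if a global premise is allowed. It suffices to take LOC, EC and CY, together with the Seeley versions of NS, SP and FM restricted to out-regular graphs. So self-reference alone can be removed. We now show that the two features cannot both be removed.

Let $C_n^\circ$ be the directed $n$-cycle with a self-loop at every node and all edge weights equal to 1. One of its nodes has weight 1 and the others have weight 0.

**Theorem 2.** *For every $k\ge2$ there is a measure $F$ on $\mathcal G^{EV}$ that satisfies LOC, ED, EC, CY and every $k$-node axiom satisfied by $EV$, and yet $F(C^\circ_{k+1})\ne EV(C^\circ_{k+1})$. Moreover, $F$ is linear in node weights, is continuous on strongly connected graphs with a given node set, and equals $EV$ on all undirected graphs in $\mathcal G^{EV}$.*

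This measure differs from $EV$ by rescaling components. When $R$ is arbitrary, no other difference is possible (Lemma 9). With linear axioms, however, the ranking inside a component can be reversed, even if the normalization is correct.

**Theorem 3.** *Let $k\ge2$, and let $\mathcal A_k$ consist of LOC, ED, EC, CY and every linear $k$-node axiom satisfied by $EV$.*

*(a) There is a measure $F$ on $\mathcal G^{EV}$ that satisfies $\mathcal A_k$, has the normalization $l^\top F=l^\top b$ of $EV$ on every component, and reverses the non-constant ranking of $EV$ on a strongly connected bipartite graph with at most $k+2$ nodes.*

*(b) On every finite subclass of $\mathcal G^{EV}$ containing $C^\circ_{k+1}$, some measure satisfies $\mathcal A_k$ and is not constant on $C^\circ_{k+1}$.*

By part (b), no finite number of applications of these axioms proves that the nodes of $C^\circ_{k+1}$ are equally important, as they are under $EV$.

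Both theorems rest on one invariant. Call a strongly connected graph *k-wild* if it has an eigenvalue $\mu$ with $|\mu|<\lambda$ and $\mu\notin\lambda\Theta_k$. A rule does not know $\lambda$, so its two patches must transmit the same weight of walks of each length. The characteristic polynomials of $G$ and $G'$ then differ only by factors that come from the modified nodes. By (4), these factors have all their roots in $\lambda\Theta_k$, so wildness is preserved.

Cycles and graphs with at most $k$ nodes are not $k$-wild. On the other hand, $C_n^\circ$ has $\lambda=2$ and the eigenvalue $2z$, where
$$z=\frac{1+e^{2\pi i/n}}2,\qquad |z|=\cos\frac\pi n,\qquad \frac{\operatorname{Im}z}{1-\operatorname{Re}z}=\cot\frac\pi n. \tag{5}$$
By (3), it is $k$-wild for every $k<n$.

For graphs with a self-loop, this is essentially the only obstacle. Call $G$ *k-determined* if $F(G)=EV(G)$ for every measure $F$ on $\mathcal G^{EV}$ that satisfies LOC, ED, EC, CY and all $k$-node axioms satisfied by $EV$.

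**Theorem 4.** *Let $k\ge2$, and let $G$ be strongly connected, with a self-loop and $b\neq0$.*

*(a) If $\gamma_k(\mu)<\lambda$ for every non-principal eigenvalue $\mu$, then $G$ is $k$-determined.*

*(b) If $\gamma_k(\mu)>\lambda$ for some eigenvalue $\mu$, then $G$ is not $k$-determined.*

For $k=2$ the boundary case cannot occur, so such a graph is 2-determined if and only if its spectrum is real.

To prove (a), we move the non-principal eigenvalues to zero. In each step we expand a node with a heavy self-loop into $k$ nodes that carry an eigenvalue close to $\mu$. We exchange this eigenvalue with $\mu$ by 2-node modifications, and then contract the $k$ nodes again.

**Corollary 5.** *For $k\ge2$, all $n$-node graphs in $\mathcal G^{EV}$ are $k$-determined if and only if $k\ge n$. For $0<\delta<1$, consider the strongly connected graphs with a self-loop, $b\ne0$ and spectral gap at least $\delta$. The least $k\ge2$ for which all of them are $k$-determined is $\pi/\sqrt{2\delta}+O(1)$.*

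## 5 Conclusions

Node Combination is self-referential and has a global premise. For Seeley index, and for Katz centrality and PageRank with a given decay factor, 2-node axioms with neither feature can take its place. For Eigenvector centrality no bounded number of nodes is enough, and for graphs with a self-loop the Karpelevich regions describe how far $k$ nodes reach.

Theorem 4 leaves two cases open. One is that of non-principal eigenvalues with $\gamma_k(\mu)=\lambda$. The other is a matching positive result for graphs without self-loops.

## A Proofs

Section A.1 proves Theorem 1. Section A.2 proves the lower bounds, Theorems 2 and 3. Section A.3 proves Theorem 4 and Corollary 5.

### A.1 Proof of Theorem 1

*The measures satisfy the axioms.* SP is immediate. LOC, EM and CY for Seeley index are proved by Wąs and Skibski [2021].

Splitting stays within each domain. It adds only the eigenvalue $c(v,v)\le\lambda$, and it preserves strong connectivity and out-degrees. Since $v$ has a parent, $m(v,v)<1$ for all three measures. Given the solution $x$ of (1), put
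$$x_{v_i}=\frac{\eta\, b(v_i)+\sum_{u}m(u,v_i)x_u}{1-m(v,v)},$$
where the sum runs over the parents of $v_i$, and keep the other entries. Then $x_{v_1}+x_{v_2}=x_v$. So the new vector solves (1) in the split graph and has the same total in each component. This proves NS.

In the setting of FM, Equation (1) for Seeley index gives $x_v=qx_u$. Hence the merged node, with value $x_u+x_v$, sends to each node what $u$ and $v$ sent together. Equation (1) and the totals are preserved, which proves FM.

*Uniqueness.* Let $F$ satisfy NS and SP, and let $v$ have several parents. Split $v$ repeatedly into copies $v_u$, one for each parent $u$, so that $u$ is the only parent of $v_u$. Adding up the equations that SP gives for the copies yields (1) at $v$. Thus $F$ satisfies (1) at every node, which settles PageRank and Katz centrality.

For Seeley index, LOC and EM let us assume that $G$ is strongly connected and out-regular. Equation (1) fixes $F(G)$ up to a factor, so it remains to find its total. Split a node $v$ as above, and merge each $v_u$ with $u$ by FM. The result is strongly connected and out-regular, has one node fewer, and has the same total centrality and total weight. Repeating this leads to a single node, where CY says that the two totals are equal. ∎

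The last argument never leaves the out-regular graphs. EC makes any strongly connected graph out-regular, by conjugating $A$ with $\operatorname{diag}(l)$. This proves the remark after Theorem 1.

### A.2 Proof of Theorems 2 and 3

Lemma 6 describes the rules that $EV$ can satisfy. Lemma 7 derives the invariant, and Lemma 8 treats linear rules.

In these three lemmas, $(H,H',R)$ is a $k$-node rule with $T\ne\emptyset$ that $EV$ satisfies. We assume that it *applies* in at least one context, that is, both graphs lie in $\mathcal G^{EV}$. Otherwise every measure satisfies it.

Write $M=A_{UU}$, $B=A_{UT}$ and $D=A_{TU}$, and define the rational functions
$$\Phi(x)=D(xI-M)^{-1}B,\qquad \psi(x)=D(xI-M)^{-1}b_U.$$
They depend only on $H$. Primes denote the same objects for $H'$.

Let $Z$ be the node set of the context. Put $L(x)=xI-A_{ZZ}-\Phi(x)$, padding with zeros outside $T$. For any vector $d$, block elimination shows that $f(x)=(xI-A)^{-1}d$ satisfies
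$$f_Z=L(x)^{-1}\big(d_Z+D(xI-M)^{-1}d_U\big),\qquad f_U=(xI-M)^{-1}(Bf_T+d_U). \tag{6}$$

**Lemma 6.** *We have $\Phi=\Phi'$ and $\psi=\psi'$.*

*Proof.* In a context where the rule applies, every modified node lies in the strongly connected component of a terminal. So it lies on a walk within its patch from a terminal to a terminal. Consequently, the rule applies in every strongly connected context.

Take $y\in(1,2)^T$ and a large real $x$. Consider the context on $T\cup\{o\}$ with unit node weights and
$$c(o,t)=\big(xy-\Phi(x)y\big)_t,\qquad c(t,o)=1,\qquad c(o,o)=x-\sum_{t\in T} y_t.$$
These weights are positive for all large $x$, uniformly in $y$, because $\Phi(x)\to0$.

The vector with entries $1$ at $o$, $y$ on $T$ and $(xI-M)^{-1}By$ on $U$ is a non-negative eigenvector of $G$ with eigenvalue $x$. Hence $\lambda(G)=x$, and $EV(G)$ is a positive multiple of this vector. By the rule, $EV(G')$ has the same entries on the context. Its eigenvector equation at $o$ gives $\lambda(G')=x$. Its equations on $U'$ and $T$ then give $\Phi'(x)y=\Phi(x)y$. As $y$ ranges over an open set and $x$ over a half-line, $\Phi=\Phi'$.

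Now use instead $c(t,o)=(xy-\Phi(x)^\top y)_t$ and $c(o,t)=1$, with the same self-loop. Both graphs then have $\lambda=x$ and a left principal eigenvector equal to $(1,y)$ on $Z$. By (6), the block $(P_\lambda)_{ZZ}$ is the residue of $L^{-1}$ at $\lambda$. It is therefore the same for both graphs, and its rows are positive multiples of $(1,y)$. Again by (6),
$$EV_Z(G)=(P_\lambda)_{ZZ}\big(b_Z+\psi(x)\big),$$
and likewise for $G'$. Hence $y^\top\psi(x)=y^\top\psi'(x)$, and so $\psi=\psi'$. ∎

**Lemma 7.** *In every context where the rule applies, the components of $G$ and $G'$ can be paired so that paired components contain the same non-empty set of context nodes. Paired components have the same $\lambda$ and the same eigenvalues $\mu$ with $\gamma_k(\mu)\ge\lambda$. No such $\mu$ is an eigenvalue of $M$ or $M'$.*

*Proof.* Every component meets $Z$. For large $x$ we have $\Phi(x)=\sum_{i\ge0}x^{-i-1}DM^iB$. So $\Phi_{t,s}\ne0$ exactly when some walk leads from $s$ to $t$ through $U$. By Lemma 6, reachability between context nodes is the same in both graphs, which gives the pairing.

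Let $C$ and $C'$ be paired, and let $\chi$ denote the characteristic polynomial of an induced subgraph. Both $\chi_C/\chi_{U\cap C}$ and $\chi_{C'}/\chi_{U'\cap C'}$ equal the determinant of the block of $L$ on $Z\cap C$. Hence
$$\chi_C\cdot\chi_{U'\cap C'}=\chi_{C'}\cdot\chi_{U\cap C}. \tag{7}$$

A proper principal submatrix of an irreducible non-negative matrix has a strictly smaller spectral radius. So the largest real roots of the two sides of (7) can agree only if $\lambda(C)=\lambda(C')$. By (4), every root $z$ of $\chi_{U\cap C}$ or $\chi_{U'\cap C'}$ has $\gamma_k(z)<\lambda$. The remaining claims now follow from (7). ∎

**Lemma 8.** *If $R$ is affine, then it is a linear subspace. In that case, let $d$ and $d'$ be the node weights of $G$ and $G'$ on two paired components, extended by zero, and let $\gamma_k(\mu)\ge\lambda$. Then $P_\mu d$ and $P'_\mu d'$ agree on $Z$ and satisfy the equations of $R$.*

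*Proof.* Let $\tau^\top F_T+\alpha^\top F_U+\alpha'^\top F_{U'}=\kappa$ be an equation of $R$. In the first context of Lemma 6, increasing $b(o)$ multiplies $EV(G)$ and $EV(G')$ by a common factor greater than 1. Hence $\kappa=0$. Varying $x$ and $y$ in that context gives the identity
$$\tau^\top+\alpha^\top(xI-M)^{-1}B+\alpha'^\top(xI-M')^{-1}B'=0. \tag{8}$$

Let $f=(xI-A)^{-1}d$ and $f'=(xI-A')^{-1}d'$. The vector $D(xI-M)^{-1}d_U$ is the part of $\psi$ on the terminals of the chosen component. So $f_Z=f'_Z$ by (6) and Lemma 6. By (6) and (8),
$$\tau^\top f_T+\alpha^\top f_U+\alpha'^\top f'_{U'}=\alpha^\top(xI-M)^{-1}d_U+\alpha'^\top(xI-M')^{-1}d'_{U'}.$$
By Lemma 7, the right-hand side has no pole at $\mu$. Taking residues at $\mu$ proves both claims. ∎

Each measure below is defined on a component as a combination of the vectors $P_\mu b$, with coefficients that depend only on the spectrum of that component. Each equals $EV$ on components that are not $k$-wild. Such a measure automatically satisfies:

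- LOC and ED, because it is defined componentwise and components are strongly connected;
- EC, because that operation conjugates $A$ by a diagonal matrix and multiplies $b$, and hence each $P_\mu b$, by the same matrix;
- CY and the rules with $T=\emptyset$ that $EV$ satisfies, because cycles and graphs with at most $k$ nodes are not $k$-wild.

So only the rules with $T\neq\emptyset$ need to be checked.

**Proof of Theorem 2.** For a component $C$, let
$$\varphi(C)=1+\sum_\mu\operatorname{dist}\big(\mu/\lambda,\ \Theta_k\cup\{z:|z|=1\}\big),$$
where the sum runs over the eigenvalues of $C$ with multiplicity. Put $F=\varphi(C)\cdot EV$ on $C$. We have $\varphi(C)>1$ exactly when $C$ is $k$-wild. Thus $F$ differs from $EV$ on $C^\circ_{k+1}$, and agrees with it on undirected graphs, whose spectra are real. Linearity and continuity are clear.

Take a rule with $T\ne\emptyset$ that $EV$ satisfies, and a context $K$ where it applies. By Lemma 7, paired components have the same $\varphi$. Hence $F(G)$ and $F(G')$ agree on the context.

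It remains to check $R$. On a component $C$ we have $EV=r\,l^\top b$ with $l>0$, and $\varphi(C)\ge1$. So, by raising the weight of one context node in each component as needed, we obtain a context $K^*$ with $EV(K^*[H])=F(G)$. By the rule, $EV(K^*[H'])$ agrees with $F(G')$ on the context. On each component these two vectors are multiples of the same positive vector, and each component meets the context. Therefore $EV(K^*[H'])=F(G')$. Condition $R$ for $F$ in the context $K$ is thus condition $R$ for $EV$ in the context $K^*$, which holds. ∎

**Proof of Theorem 3.** (a) On a $k$-wild component of period $p$, put
$$F=\sum_{|\mu|=\lambda}P_\mu b=\lim_{t\to\infty}(A/\lambda)^{pt}b\ \ge0.$$
The second equality follows from the Perron–Frobenius theorem. On the other components put $F=EV$. Since $l^\top P_\mu=0$ for $\mu\ne\lambda$, we have $l^\top F=l^\top b$.

By Lemma 7, paired components are either both $k$-wild or both not. Also, $|\mu|=\lambda$ implies $\gamma_k(\mu)\ge\lambda$. So $F$ is a sum of the vectors considered in Lemma 8, and it satisfies $\mathcal A_k$.

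Let $n\in\{k+1,k+2\}$ be even. On the nodes $\mathbb Z_n$ take $c(j,j+1)=1-\varepsilon$ and $c(j,j-1)=\varepsilon$. This graph has $\lambda=1$, period 2, and the eigenvalue
$$z=\cos\frac{2\pi}n+i(1-2\varepsilon)\sin\frac{2\pi}n,\qquad\text{with}\quad |z|<1,\quad\frac{\operatorname{Im}z}{1-\operatorname{Re}z}=(1-2\varepsilon)\cot\frac\pi n.$$
By (3), it is $k$-wild for small $\varepsilon>0$.

Give the even nodes weight 1 and the odd nodes weight 0. Then $A^2b=b$, so $F=b$, whereas $EV$ is $1/2$ everywhere. Apply EC with $x=1/2$ to each odd node. In the resulting graph, $EV$ is 1 on odd nodes and $1/2$ on even nodes, while $F$ is 0 on odd nodes and 1 on even nodes.

(b) Put $F=EV+\varepsilon\sum_\mu P_\mu b$, summing over the distinct eigenvalues with $|\mu|<\lambda$ and $\mu\notin\lambda\Theta_k$. This vector is real, and it satisfies $\mathcal A_k$ by Lemma 8. On each component, either $b=0$ and $F=0$, or $EV$ is positive. So $F$ is non-negative on a given finite class when $\varepsilon>0$ is small.

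The matrix of $C^\circ_{k+1}$ is circulant with distinct eigenvalues, and $b$ is a unit coordinate vector. Hence the vectors $P_\mu b$ are non-zero and linearly independent. The added term is therefore non-zero, and its entries add up to zero. Since $EV$ is constant on this graph, $F$ is not. ∎

### A.3 Proof of Theorem 4 and Corollary 5

Let $F$ satisfy all $k$-node axioms that $EV$ satisfies. Lemma 9 reduces the problem to a scale factor, and Lemma 10 gives moves that preserve this factor. Lemmas 11 and 12 combine the moves to change an eigenvalue. All graphs in these lemmas are strongly connected and have $b\ne0$.

**Lemma 9.** *There is a number $t(G)\ge0$ such that $F(G)=t(G)\cdot EV(G)$.*

*Proof.* For an edge $(u,v)$ with $u\ne v$, the condition $F_u\cdot(AF)_v=F_v\cdot(AF)_u$ is a 2-node rule with $H=H'$, and $EV$ satisfies it. It shows that $F_u>0$ implies $F_v>0$. So either $F(G)=0$, or $F(G)$ is positive and $(AF)_v/F_v$ does not depend on $v$. In the second case $F(G)$ is a positive eigenvector. ∎

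Let $(A,b)$ and $(A',b')$ have node sets $Z\cup U$ and $Z\cup U'$, where $Z\neq\emptyset$ and $|U|,|U'|\le k$. They differ by a *move* if
$$\Pi A=A'\Pi\quad\text{and}\quad \Pi b=b'$$
for some real block-diagonal matrix $\Pi=I_Z\oplus\Pi_0$. Two graphs are *linked* if they are joined by a finite chain of moves, each taken in either direction.

**Lemma 10.** *Linked graphs have the same factor $t$.*

*Proof.* A move defines a rule with $T=Z$ and with $R$ the whole space. In block form, its conditions on the patches are
$$D=D'\Pi_0,\qquad \Pi_0B=B',\qquad \Pi_0M=M'\Pi_0,\qquad \Pi_0b_U=b'_{U'}.$$
These do not involve the context. So in every context, $A^jb$ and $A'^jb'$ agree on the context nodes for all $j$, and so do the diagonal entries of $A^j$ and $A'^j$. The growth rate of those entries gives $\lambda(G)=\lambda(G')$. Equation (2) then shows that $EV$ satisfies the rule.

Hence $F$ satisfies it too. Comparing $F$ with $EV$ at a node of $Z$ gives $t(G)=t(G')$. ∎

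To *conjugate* $(A,b)$ by an invertible matrix $\Gamma$ is to pass to $(\Gamma A\Gamma^{-1},\Gamma b)$. Let $E_{u,v}$ be the matrix whose only non-zero entry is a 1 in position $(u,v)$. If there are at least three nodes, conjugation by an invertible matrix $I+\varepsilon E_{u,v}$ is a move whenever the result is a strongly connected graph. Here $u=v$ is allowed.

**Lemma 11.** *Let $\Gamma_s$, $s\in[0,1]$, be a continuous path of invertible matrices of order $n\ge3$. If the conjugates of a pair $(A,b)$ by all the $\Gamma_s$ are positive, then they are all linked.*

*Proof.* By Gaussian elimination, a matrix close to $I$ is a product of $n^2$ matrices $I+\varepsilon E_{u,v}$ with small values of $\varepsilon$. Apply this to $\Gamma_{s'}\Gamma_s^{-1}$ for $s'$ close to $s$. All intermediate conjugates are positive, so the graphs at $s$ and $s'$ are linked. The claim follows because $[0,1]$ is connected. ∎

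**Lemma 12.** *Let $(A,b)$ be positive, with at least three nodes. Let $A\xi=\mu\xi$ with $\xi\ne0$, and let $\gamma_k(\mu)<a_{u,u}$ for some node $u$. Assume that (i) $\xi$ is real, or (ii) $\mu$ is not real, or (iii) $\mu=0$ and $k\ge3$. Let $X$ be the real span of $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$.*

*Then $(A,b)$ is linked to $(A+\Delta,b+d)$ for every sufficiently small $d\in X$ and every sufficiently small real matrix $\Delta$ with range in $X$.*

*Proof.* Put $\sigma=\gamma_k(\mu)$, and let $W\subset\mathbb R^k$ be the space of vectors whose entries add up to zero. There is a $k\times k$ stochastic matrix $S$ such that $\mu$ is an eigenvalue of $N=\sigma S|_W$. For real $\mu$, take the identity or a transposition. For non-real $\mu$, use the definition of $\gamma_k$ and the fact that $S$ acts as the identity on $\mathbb R^k/W$.

There is also a real-linear map $\omega$ with $\omega(Nw)=\mu\,\omega(w)$ that takes $W$ onto $\mathbb R$ in case (i), and onto $\mathbb C$ otherwise. In cases (i) and (ii) it is a left eigenvector of $N$. In case (iii) we have $N=0$ and $\dim W\ge2$, so any surjection works. Put $Qw=\operatorname{Re}(\omega(w)\xi)$. Then $Q$ maps $W$ onto $X$, and $AQ=QN$. We can therefore write $\Delta=QY$ and $d=Qw$ with a small map $Y:\mathbb R^V\to W$ and a small $w\in W$.

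Let $M=\sigma S+(a_{u,u}-\sigma)J/k$, where $J$ is the all-ones matrix. This matrix is positive, has column sums $a_{u,u}$, and acts on $W$ as $N$. Let $g$ be its positive eigenvector with entries adding up to 1.

Replace $u$ by $k$ nodes joined to each other according to $M$. Each new node receives a copy of every edge from $u$ to another node. The weight $b(u)$ and the edges from the parents of $u$ are divided in the proportions $g$. This gives a positive graph $(\tilde A,\tilde b)$.

Identify $(y,w')\in\mathbb R^V\oplus W$ with the vector obtained by dividing $y_u$ in the proportions $g$ and adding $w'$ on the new nodes. In these coordinates $\tilde A=A\oplus N$ and $\tilde b=(b,0)$. The map $\Pi$ that adds up the entries of the new nodes is $(y,w')\mapsto y$.

Now conjugate the pair
$$\left(\begin{pmatrix}A&0\\Y&N+YQ\end{pmatrix},\begin{pmatrix}b\\w\end{pmatrix}\right)\qquad\text{by}\qquad\Gamma_s=\begin{pmatrix}I&sQ\\0&I\end{pmatrix},\quad s\in[0,1].$$
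Since $AQ=QN$, at $s=1$ we obtain
$$\left(\begin{pmatrix}A+QY&0\\Y&N\end{pmatrix},\begin{pmatrix}b+Qw\\w\end{pmatrix}\right).$$

For $Y=0$ and $w=0$, every pair on this path equals $(\tilde A,\tilde b)$. So for small $Y$ and $w$ all of them are positive in the node coordinates, and Lemma 11 links the two ends. Finally, $\Pi$ gives a move from the first end to $(A,b)$, and a move from the last end to $(A+\Delta,b+d)$. ∎

**Proof of Theorem 4.** A strongly connected graph with a self-loop is aperiodic, so its non-principal eigenvalues have modulus less than $\lambda$. In case (b) the graph is therefore $k$-wild, and the measure of Theorem 2 differs from $EV$ on it.

For (a), the rules with $T=\emptyset$ give $t=1$ for all graphs with at most two nodes. By Lemmas 9 and 10, it suffices to link $G$ to such a graph. We may assume that $G$ has at least three nodes. We may also assume that $\lambda=1$, since a chain of moves remains one when all its matrices are scaled by a common factor.

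*Step 1: a positive graph.* Let $\operatorname{In}(v)$ and $\operatorname{Out}(v)$ be the sets of direct predecessors and direct successors of $v$. For $u\ne v$ and small $\varepsilon>0$ we have two moves, neither of which deletes an edge.

1. Suppose $\operatorname{In}(v)\subseteq\operatorname{In}(u)$ and $b(v)=0$. Conjugation by $I-\varepsilon E_{u,v}$ subtracts $\varepsilon$ times row $v$ from row $u$, and then adds $\varepsilon$ times column $u$ to column $v$. It gives $v$ an edge to every node of $\operatorname{Out}(u)$.
2. Suppose $\operatorname{Out}(v)=V$. Conjugation by $I+\varepsilon E_{u,v}$ subtracts $\varepsilon$ times column $u$ from column $v$, and then adds $\varepsilon$ times row $v$ to row $u$. It gives $u$ an edge from every node of $\operatorname{In}(v)$, and adds $\varepsilon b(v)$ to $b(u)$.

Let $h$ have a self-loop. If $\operatorname{Out}(h)\ne V$, then some $u\in\operatorname{Out}(h)\setminus\{h\}$ has an edge leaving $\operatorname{Out}(h)$. Add a node $h'$ of weight zero, with a copy of every edge from $h$ to another node. Give all four edges within $\{h,h'\}$ the weight $c(h,h)/2$. This is a move, with $\Pi$ adding up the entries of $h$ and $h'$, and it adds the eigenvalue 0.

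Now $\operatorname{In}(h')=\{h,h'\}\subseteq\operatorname{In}(u)$, so the first move applies with $v=h'$. Afterwards $h'$ has a self-loop, and fewer nodes lie outside $\operatorname{Out}(h')$ than lay outside $\operatorname{Out}(h)$. Repeating this yields a node $v$ with $\operatorname{Out}(v)=V$.

Apply the second move for every $u\ne v$. Each direct predecessor of $v$ then also has an edge to every node. By strong connectivity, repeating this makes $A$ positive. One more round, with a node $v$ of positive weight, makes $b$ positive. Finally, conjugating by $\operatorname{diag}(l)$, one node at a time, makes $A$ stochastic. The spectrum has gained only zeros.

*Step 2: a heavy self-loop.* Let $r$ be the probability vector with $Ar=r$, and let $\beta>0$ be smaller than all entries of $A$ and $b$. Add a node $u$. For a probability vector $p$, consider the positive graph
$$A_p=\begin{pmatrix}A-\beta p\mathbf 1^\top&Ap-\beta p\\ \beta\mathbf 1^\top&\beta\end{pmatrix},\qquad b_p=\begin{pmatrix}b-\beta p\\ \beta\end{pmatrix}.$$
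If $p$ is a unit coordinate vector, then $\Pi=(I\ \ p)$ is a move to $(A,b)$. For every $p$,
$$\text{conjugation by }\begin{pmatrix}I&p\\0&1\end{pmatrix}\text{ turns }(A_p,b_p)\text{ into }\left(\begin{pmatrix}A&0\\ \beta\mathbf 1^\top&0\end{pmatrix},\begin{pmatrix}b\\ \beta\end{pmatrix}\right),$$
which does not depend on $p$. So Lemma 11 links $(A,b)$ to $(A_r,b_r)$.

Let $\xi=(-r,1)$, so that $A_r\xi=0$. For $\rho\in[\beta,1)$ put
$$A^{(\rho)}=A_r+(\rho-\beta)\,\xi e_u^\top=\begin{pmatrix}A-\beta r\mathbf 1^\top&(1-\rho)r\\ \beta\mathbf 1^\top&\rho\end{pmatrix}.$$
This matrix is positive and stochastic. Its spectrum is that of $A$ together with $\rho-\beta$, which has the eigenvector $\xi$. Since $\gamma_k(\rho-\beta)=\rho-\beta<\rho$, Lemma 12 links $(A^{(\rho)},b_r)$ to the graphs with all nearby values of $\rho$. Hence all these graphs are linked.

By the hypothesis of (a), we may choose $\rho<1$ larger than $\gamma_k(\mu)$ for every non-principal eigenvalue of $A$. We rename the resulting graph $(A,b)$. It is positive and satisfies
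$$\gamma_k(\mu)<a_{u,u}\quad\text{for every non-principal eigenvalue }\mu. \tag{9}$$

*Step 3: simple eigenvalues.* Let $\mu$ be a multiple eigenvalue, which is necessarily non-principal. Choose an eigenvector, real if $\mu$ is real, and a real projection $P$ onto the space $X$ of Lemma 12. Apply that lemma with $d=0$ and $\Delta=-\varepsilon AP$, or with $\Delta=\varepsilon P$ if $\mu=0$.

The space $X$ stays invariant, and the map on the quotient by $X$ does not change. So one copy of $\mu$ moves slightly, as does one copy of $\bar\mu$ if $\mu$ is not real, and the other eigenvalues stay. For small $\varepsilon>0$, positivity, $\lambda=1$ and (9) are preserved, and the number of distinct eigenvalues grows. After finitely many repetitions all eigenvalues are simple.

*Step 4: rank one.* Let $\mu_1,\dots,\mu_m$ be the non-principal eigenvalues with $\operatorname{Im}\mu_j\ge0$. Let $P_j=P_{\mu_j}$ if $\mu_j$ is real, and $P_j=P_{\mu_j}+P_{\bar\mu_j}$ otherwise. For $s\in[0,1]^m$ put
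$$A(s)=P_\lambda+\sum_js_jAP_j,\qquad b(s)=P_\lambda b+\sum_js_jP_jb.$$

Let $O$ be the set of all $s$ for which this graph is positive and $s_j\gamma_k(\mu_j)<A(s)_{u,u}$ for every $j$. This set is convex and open in the cube. It contains $(1,\dots,1)$ by (9), and it contains $0$ because $P_\lambda$ is positive. Hence these two points are joined within $O$ by finitely many segments parallel to the axes.

Along a segment in direction $j$, the matrix changes by multiples of $AP_j$ and the weights by multiples of $P_jb$. At every point of the segment, Lemma 12 applies to the eigenvalue $s_j\mu_j$, with $X$ the range of $P_j$. Case (iii) is needed only when $s_j=0$ and $\mu_j$ is not real, and then $k\ge3$ because $\Theta_2\subset\mathbb R$. So all graphs on a segment are linked, and $(A,b)$ is linked to $(P_\lambda,P_\lambda b)$.

Diagonal conjugations make the rank-one matrix $P_\lambda$ stochastic, so that all its columns are equal. Merging two nodes is then a move, and it leaves the columns equal. We merge nodes until two remain. ∎

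**Proof of Corollary 5.** If $k\ge n$, rules with $T=\emptyset$ determine every $n$-node graph. If $k<n$, then $C_n^\circ$ is not $k$-determined, by (3), (5) and Theorem 4(b).

Let $\theta=\arccos(1-\delta)$. The region $\Theta_k$ contains the disc of radius $\cos(\pi/k)$ about 0. So if $k>\pi/\theta$, Theorem 4(a) applies to every graph in the class. If $k+1\le\pi/\theta$, then $C^\circ_{k+1}$ belongs to the class, because its spectral gap is $1-\cos(\pi/(k+1))$, and it is not $k$-determined. The least $k$ is therefore $\pi/\theta+O(1)=\pi/\sqrt{2\delta}+O(1)$. ∎
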